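# A Round-Robin Proof of Irreducibility for Directed Hypergraph Null Models

Claude

*Autonomous unpublished manuscript*

**Uniform sampling by edge swaps requires that the swaps connect the whole ensemble. Preti, Fazzone, Petri, and De Francisci Morales proved this for directed hypergraphs with a prescribed joint out-in degree tensor. Their argument passes through balanced realizations, a potential function, and auxiliary graphs.**

**This work gives a short proof that uses none of these tools. Within each degree class, we deal the incident edges to the nodes in round-robin order, like cards. The theorem then follows from two applications of Ryser's classical interchange lemma, whose one-paragraph proof is included. The argument covers every tensor and joins any two states by at most $6w$ swaps, where $w$ is the total size of the hyperedges.**

## 1 Introduction

A micro-canonical null model compares an observed network with a uniformly random network that shares some of its statistics exactly. Samples are usually drawn by a Markov chain that swaps the endpoints of two edges at each step. The main mathematical task in justifying such a sampler is to prove *irreducibility*: every member of the ensemble must be reachable from every other.

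For bipartite graphs with prescribed degrees, irreducibility is due to Ryser [1]. The question is harder when the number of edges between any two degree classes is also prescribed, because only some swaps remain legal. Stanton and Pinar [2] proposed an inductive proof for undirected graphs. Czabarka et al. [3] found an error in it and gave a correct proof based on *balanced realizations*. Amanatidis et al. [4] obtained the result independently, by induction on the symmetric difference of two realizations.

Preti et al. [5] introduced the corresponding ensemble of directed hypergraphs. Their main theorem (Lemma 4 of [5]) states that restricted swaps connect it. The proof adapts [3] and has four stages:

1. Balance both graphs, by decreasing a potential that measures how unevenly the edges between two classes are spread.
2. Encode the remaining rounding choices in auxiliary bipartite graphs, and show that swaps in these graphs lift to legal swaps.
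3. Apply Ryser's lemma to the auxiliary graphs, so that each vertex has the same *degree spectrum* (number of neighbors in each class) in both graphs.
4. Apply Ryser's lemma to each pair of classes.

This work replaces the first three stages by one explicit construction. Dealing the edges of each class of nodes cyclically gives every node a spectrum that depends only on the tensor, and Ryser's lemma shows directly that the dealt graph is reachable. The spectra of the hyperedges need no attention.

The plan of matching spectra and then finishing with Ryser's lemma comes from [3]. Our proof of that lemma is the standard Havel–Hakimi argument, given in bipartite form in [6]. Cyclic assignment is a folklore way to construct nearly regular bipartite graphs, and is related to McNaughton's wrap-around rule in scheduling [7]. The contribution here is its use to remove the balancing and lifting arguments, which we have not seen elsewhere.

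## 2 Null Models for Directed Hypergraphs

A directed hypergraph has a set $L$ of nodes and an indexed family $R$ of hyperedges. Each hyperedge has a *head* and a *tail*, both subsets of $L$. As in [5], hyperedges may repeat, and a head may intersect its tail.

The bipartite representation $G \doteq (L,R,D)$ has an edge $(v,\alpha,+1)$ when $v$ is in the head of $\alpha$, and an edge $(v,\alpha,-1)$ when $v$ is in its tail. We store the edges of direction $d\in\{+1,-1\}$ in a binary matrix with rows $L$ and columns $R$, called *layer $d$*. Every pair of such matrices describes a directed hypergraph.

Fix an observed graph $\mathring G$. The *type* of a vertex is the pair formed by its in-degree and its out-degree. These are its row sums, or its column sums, in the two layers. Grouping the vertices by type partitions $L$ into classes $L_1,\dots,L_p$ and $R$ into classes $R_1,\dots,R_q$.

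**Definition 1 (JOINT).** A *block sum* of a layer is its number of ones in a block $L_i\times R_j$. The *joint out-in degree tensor* (JOINT) lists the block sums of both layers, indexed by the two types and the direction.

**Null models.** The state space $\mathcal G^{\mathrm{DHCM}}$ of the Directed Hypergraph Configuration Model consists of the graphs on $L$ and $R$ whose layers have the same row and column sums as those of $\mathring G$. The state space $\mathcal G^{\mathrm{DHJM}}$ of the Directed Hypergraph JOINT Model consists of those members of $\mathcal G^{\mathrm{DHCM}}$ that also have the same JOINT as $\mathring G$. Thus, as in [5], both models preserve the degrees of every labeled vertex.

**Definition 2 (Swaps).** A *swap* on rows $u,v$ and columns $\alpha,\beta$ of a binary matrix changes the corresponding submatrix as follows:

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix}\longleftrightarrow\begin{pmatrix}0&1\\1&0\end{pmatrix}.
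$$

A *parity swap operation* (PSO) is a swap in one layer. It is *restricted* (an RPSO) if $u,v$ lie in the same class or $\alpha,\beta$ lie in the same class.

Both operations are reversible and preserve row and column sums. An RPSO also preserves block sums. Indeed, if $u,v$ share a class, then each of the two ones moves along its column without leaving its block, and the other case is symmetric.

## 3 Results

The first statement is Ryser's lemma in the language of hypergraphs. The second is the main theorem of [5], with an explicit bound on the length of the path. Throughout, $w\doteq|D|$.

**Theorem 1.** *Any two graphs in $\mathcal G^{\mathrm{DHCM}}$ are joined by a sequence of at most $2w$ PSOs.*

**Theorem 2.** *Any two graphs in $\mathcal G^{\mathrm{DHJM}}$ are joined by a sequence of at most $6w$ RPSOs.*

Appendix A contains the complete proofs. To illustrate the construction, take a class of three rows and two classes of columns. We number the ones column by column and deal them to rows $1,2,3,1,2,3$, keeping each in its column:

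$$
\left(\begin{array}{cc|cc}1&3&\cdot&\cdot\\2&4&\cdot&\cdot\\ \cdot&\cdot&5&6\end{array}\right)
\quad\longmapsto\quad
\left(\begin{array}{cc|cc}1&4&\cdot&\cdot\\2&\cdot&5&\cdot\\ \cdot&3&\cdot&6\end{array}\right).
$$

Here dots are zeros and numbers label the ones. The row and column sums are unchanged. The first block holds the first four cards, so its rows receive $2,1,1$ of them, however those cards were placed at the start.

## 4 Discussion

The balancing method must compare two arbitrary balanced realizations, whose spectra may round the same averages in different ways. This is why it needs auxiliary graphs and a lifting lemma. Dealing makes the same rounding choices for every realization, so there is nothing to compare. It also suffices to treat one side, because our second application of Ryser's lemma is to whole strips $L\times R_j$, whose column sums are already fixed.

The proof uses that rows in one class have equal sums, but never uses the same property for columns. It therefore remains valid when $R_1,\dots,R_q$ is an *arbitrary* partition of the hyperedges, such as a partition by topic or by year, with block sums and RPSOs defined from that partition.

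Our bounds concern the diameter of the state space. Like the theorem of [5], they do not establish rapid mixing.

## 5 Sampling Algorithms

The two samplers of [5] have a common form. Each step draws a direction $d$ and two distinct vertices $x,y$ on the same side, from a distribution that depends only on the prescribed degrees. It then performs a uniformly random swap of layer $d$ that involves both $x$ and $y$. If no pair or no swap is available, the state is unchanged.

A triple $(d,x,y)$ has positive probability exactly when $x$ and $y$ both have edges in layer $d$ and the following condition holds:

- **NuDHy-Degs**, on $\mathcal G^{\mathrm{DHCM}}$: the pair lies in $L$ if $d=+1$, and in $R$ if $d=-1$.
- **NuDHy-JOINT**, on $\mathcal G^{\mathrm{DHJM}}$: the pair lies in one class, on either side.

For aperiodicity, [5] equips every state with a self-loop. We make this precise by letting the chain stay in place with any fixed *holding probability* in $(0,1)$.

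**Corollary 1.** *For each sampler, the uniform distribution on its state space is the unique stationary distribution. With a holding probability, the chain converges to it from every initial state.*

Appendix B gives the routine deduction from Theorems 1 and 2, and shows that holding can matter only in degenerate cases.

# Supplementary Material

## A Proofs

**Lemma 1 (Ryser [1]).** *Two binary matrices with the same row sums and the same column sums, each having $m$ ones, are joined by at most $2m$ swaps.*

*Proof.* We use induction on the number of rows, the case of no rows being trivial. Let $u$ be the first row and $r$ its sum. Fix a set $S$ of $r$ columns with the largest sums, the same set for both matrices. Suppose that, in either matrix, the ones of row $u$ do not occupy exactly $S$. Then $u$ has a one in some column $\alpha\notin S$ and a zero in some column $\beta\in S$. Column $\beta$ has at least as many ones as column $\alpha$, so some row $v$ has a zero in $\alpha$ and a one in $\beta$. The swap on $u,v,\alpha,\beta$ moves one more one of row $u$ into $S$. After at most $r$ swaps in each matrix, the first rows agree. Delete them and apply the induction hypothesis to the remaining $m-r$ ones. ∎

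*Proof of Theorem 1.* Apply Lemma 1 to each layer. ∎

*Proof of Theorem 2.* A swap changes neither the other layer nor the classes, so we treat one layer at a time. Let $M$ and $N$ be the layers of the same direction in the two graphs. They have the same row sums, column sums, and block sums. Order the columns so that $R_1$ comes first, then $R_2$, and so on.

**Dealing.** Consider a class $L_i=\{u_1,\dots,u_n\}$, and let $r$ be the common sum of its rows. Number the ones of $M$ in the strip $L_i\times R$ by $1,\dots,nr$, column by column. Move all of them simultaneously, each within its own column, by the rule

$$
\text{the one numbered } t \text{ goes to the row } u_k \text{ with } k\equiv t \pmod n .
$$

The ones in a column of the strip carry at most $n$ consecutive numbers, so they land in distinct rows. Doing this for every class $L_i$ therefore gives a binary matrix $M^*$. Define $N^*$ from $N$ in the same way, using the same orders of rows and columns.

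**From $M$ to $M^*$.** In the strip $L_i\times R$, no one changes column, and each row receives exactly $r$ ones. Thus the restrictions of $M$ and $M^*$ to this strip have the same row and column sums, and Lemma 1 joins them by swaps inside the strip. These swaps are RPSOs, because both of their rows lie in $L_i$. Treating the strips in turn joins $M$ to $M^*$. Likewise, $N$ is joined to $N^*$.

**From $M^*$ to $N^*$.** Let $b_{ij}$ be the block sum of $L_i\times R_j$. In both $M$ and $N$, the ones of this block carry exactly the numbers $t$ with

$$
b_{i1}+\dots+b_{i,j-1}\;<\;t\;\le\;b_{i1}+\dots+b_{ij}.
$$

The number of a one determines the row of $L_i$ that receives it. Hence every row has as many ones in the columns $R_j$ in $M^*$ as it has in $N^*$. The restrictions of $M^*$ and $N^*$ to the strip $L\times R_j$ thus have the same row sums. They also have the same column sums, namely those of $M$ and $N$. Lemma 1 joins them by swaps inside the strip. These swaps are RPSOs, because both of their columns lie in $R_j$. Treating the strips in turn joins $M^*$ to $N^*$.

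Since RPSOs are reversible, we obtain a path $M\to M^*\to N^*\to N$. If the layer has $m$ ones, each of the three legs takes at most $2m$ swaps, because its strips partition the matrix. The two layers together require at most $6w$ swaps. ∎

## B Algorithmic Details

*Proof of Corollary 1.* Fix a triple $(d,x,y)$ that the sampler can draw. In layer $d$, let $a$ be the number of vertices adjacent to $x$ but not to $y$, and $b$ the number adjacent to $y$ but not to $x$. Exactly $ab$ swaps involve $x$ and $y$. They lead to distinct states, are reversible, and leave $a$ and $b$ unchanged. The transition matrix conditioned on this triple is therefore symmetric.

The full transition matrix is a fixed convex combination of such matrices and the identity. It is symmetric as well, so the uniform distribution is stationary. Every PSO has positive probability in NuDHy-Degs, and every RPSO has positive probability in NuDHy-JOINT. By Theorems 1 and 2 the chains are irreducible, which makes the stationary distribution unique. A holding probability makes them aperiodic, and a finite irreducible aperiodic chain converges to its stationary distribution from every state. ∎

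**The role of holding.** Holding is unnecessary as soon as $ab\neq1$ for some state and some triple that can be drawn. If $ab=0$, that state already has a self-loop. If $ab\ge2$, assume by symmetry that $a\ge2$, and take two of the vertices counted by $a$ and one counted by $b$. Attaching any one of them to $y$ and the other two to $x$ gives three pairwise adjacent states. There are then closed walks of lengths $2$ and $3$, so the chain is aperiodic.

Some condition is needed. For the hypergraph with nodes $1,2$ and hyperedges $(\{1\},\{2\})$ and $(\{2\},\{1\})$, both layers are $2\times2$ permutation matrices. Without holding, every step of either sampler flips exactly one layer, so the chain has period $2$.
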